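# A power-saving window and sharp tail orders for symmetric Hopfield storage

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $p_n(m)$ be the probability that $m$ iid unbiased binary memories can be stored strictly and simultaneously by $n$ neurons with real symmetric zero-diagonal interactions and free biases. We prove that, for an explicit constant $\alpha_c=1.6318\ldots$, an absolute constant $c>0$ and all large $n$,

$$\boxed{\begin{aligned}1-p_n(m)&=e^{-\Theta(n)}&&\text{if } 2\le m\le \alpha_c n-n^{1-c},\\ p_n(m)&=e^{-\Theta(m\log n)}&&\text{if } m\ge \alpha_c n+n^{1-c}.\end{aligned}}$$

The transition is thus located with a power-saving error. Everywhere outside this window, the logarithm of the probability of the unlikely outcome is determined up to a constant factor. In particular, the earlier capacity bound $1.999999$ is replaced by $\alpha_c$, which is best possible. The constant $c$ is small and is not optimized.

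## Contents

1. The problem and the result
2. Assessment of earlier work
3. Notation and probability inputs
4. New estimate I: the Gaussian part of a stable matrix
5. New estimate II: projecting the remainder
6. New estimate III: excluding spread witnesses
7. New estimate IV: dual certificates are spread
8. New estimate V: storage produces a spread witness
9. Closing the argument
10. Scope and limits

## 1 The problem and the result

The memories are the columns of a uniformly random matrix $S\in\{-1,1\}^{n\times m}$. They are *stored* if some $J\in\mathbb R^{n\times n}$ and $h\in\mathbb R^n$ satisfy

$$J=J^\top,\qquad J_{ii}=0,\qquad S_{i\mu}\big((JS)_{i\mu}+h_i\big)>0\quad\text{for all } i,\mu.\tag{1}$$

Let $p_n(m)$ be the probability of storage. Write $\phi$ and $\Phi$ for the standard normal density and distribution function. The function $t\Phi(t)-\phi(t)$ increases on $[0,\infty)$ and has one zero there, at $a=0.5060\ldots$. Put

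$$\delta_c=\Phi(-a),\qquad \alpha_c=\frac1{2\delta_c}=1.6318\ldots.$$

**Theorem 1.1.** *There is an absolute constant $c>0$ such that the following hold for all sufficiently large $n$.*

*(i) If $2\le m\le\alpha_cn-n^{1-c}$, then $2^{-n}\le 1-p_n(m)\le e^{-cn}$.*

*(ii) If $m\ge\alpha_cn+n^{1-c}$, then $(2n)^{-m/2}\le p_n(m)\le n^{-cm}$.*

If memories arrive one at a time, storage therefore first fails at $\alpha_cn+O(n^{1-c})$, except with exponentially small probability. The endpoints $\alpha_-=\sup\{u:p_n(\lfloor un\rfloor)\to1\}$ and $\alpha_+=\inf\{u:p_n(\lfloor un\rfloor)\to0\}$ both equal $\alpha_c$.

The proof has two stages. Storage and nonstorage are each witnessed by a matrix whose signs agree with those of $S$. Sections 4–6 show that, on the wrong side of the window, a witness with well-spread entries exists with probability at most $\exp(-n^{3/2})$. Sections 7–8 show that witnesses can be taken to be spread. The two tail orders come from this second stage.

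## 2 Assessment of earlier work

### 2.1 The near-two bound

The note [S] gives $p_n(\lfloor1.999999\,n\rfloor)\to0$, without a rate. It compares each feasible row with a selected center, and it imports a transfer theorem from an unpublished manuscript. It leaves load $1.9$ open and recommends a global dual approach.

We use no theorem of [S], but we start from the same form of Gordan's alternative. If (1) has no solution, then there is a matrix $Y\ne0$ such that

$$S\circ Y\ge0,\qquad YS^\top+SY^\top\text{ is diagonal}.\tag{2}$$

Here $\circ$ is the entrywise product. The biases impose further equations on $Y$, which we do not need. Coercivity on the positive orthant and one-sided concentration, used in Section 7, also appear in [S].

### 2.2 What the literature gives

A single neuron has capacity two [C, Ga]. The calculation of Gardner, Gutfreund and Yekutieli for symmetric interactions assumes strong dilution [GGY]. Theumann treats the fully connected case by an approximate diagrammatic expansion [Th], and its difficulties are discussed in [A]. Experiments reported in [H] put the capacity between about $1.5$ and $1.7$. None of these papers proves a transition window or tail estimates for (1) near its threshold.

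### 2.3 Ideas taken from elsewhere

Our final inequality is an analogue of Gordon's escape inequality [Go] for a subspace that depends on the signs being tested. In ellipsoid fitting, an approximate problem was solved first [BM] and exact feasibility followed [MW, KS]. The separate treatment of low-rank and sparse parts appears in [MW]. Those papers use Gaussian replacement of constraints, which we do not use for the network.

Gaussian limits for inner products of independent vectors are studied in [JLV] and, through Stein kernels, in [L]. The Stein kernel we use comes from [Ch]. The graph-indexed Fourier calculation is in the spirit of [JP] and of the creation-operator model of freeness [NS]. Section 8 adapts the compressible–incompressible decomposition of [RV].

## 3 Notation and probability inputs

### 3.1 Conventions

In Sections 3–8, $n$ is large and $\alpha=m/n\in[3/2,7/4]$. Put

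$$X=S/\sqrt n,\qquad \Sigma=XX^\top,\qquad \delta=\frac1{2\alpha},\qquad \operatorname{Sym}(M)=MX^\top+XM^\top.$$

Rows, columns and submatrices are written $M_i$, $M^\mu$ and $M_{I,T}$, with a dot standing for all indices. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_1$ is entrywise. The operator, nuclear and Schatten norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ and $\|\cdot\|_{(p)}$. For random matrices we use the inner product

$$\langle M,M'\rangle_{\mathbb E}=\frac{\mathbb E\langle M,M'\rangle}{nm}$$

and its norm $\|\cdot\|_{\mathbb E}$. The parameters are

$$\epsilon=n^{-c_0},\qquad \kappa=\epsilon^{1/15},\qquad K=\epsilon^{-18}.$$

In Sections 3–7, constants $c,C>0$ do not depend on $c_0$. We fix $c_0>0$ so small that $K\le n^{1/10}$ and each of the finitely many errors of the form $\epsilon^{-C}n^{-c}$ below is at most $\epsilon^2$.

### 3.2 Cited inputs

Besides textbook tools, such as Gaussian concentration, the Gaussian Poincaré inequality and Kirszbraun's extension theorem, we use the following results.

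**(P1) Singular values** [RV]. Let $\Omega$ be the event that all $n$ singular values of $X$ lie in $[c,C]$. For suitable constants, $\mathbb P(\Omega^c)\le e^{-cn}$. Also $\mathbb P\{\|X\|_{\rm op}>\log n\}\le e^{-cn\log^2n}$.

**(P2) Concentration on the cube** [BLM, Theorems 6.2 and 6.7]. If a subset of $\{-1,1\}^N$ has probability at least $e^{-t}$, where $t\ge1$, then at least half the cube lies within Hamming distance $C\sqrt{Nt}$ of it. Write $x^{(b)}$ for $x$ with coordinate $b$ flipped. If $\sum_b(\psi(x^{(b)})-\psi(x))_+^2\le v$ for all $x$, then $\mathbb P\{\psi<\mathbb E\psi-t\}\le e^{-t^2/(2v)}$.

**(P3) Restricted singular values** [OT, Theorem II(a)]. Let $M$ be a uniform $d\times m$ sign matrix with $d\asymp m$. Let $\mathcal T$ be a closed subset of the unit sphere, and let $g$ be a standard Gaussian vector. If $\sqrt d-\mathbb E\sup_{t\in\mathcal T}\langle g,t\rangle\ge c\sqrt d$, then $\min_{t\in\mathcal T}\|Mt\|\ge c\sqrt d/2$ with probability tending to one.

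**(P4) Matrix sampling** [Tr, Section 6.2]. Let $\Xi$ be a random $n\times m$ matrix with $\|\Xi\|_{\rm op}\le B$ and $\|\mathbb E\Xi\Xi^\top\|_{\rm op},\|\mathbb E\Xi^\top\Xi\|_{\rm op}\le\sigma^2$. The average of $k$ independent copies has expected operator-norm distance at most $C(\sigma\sqrt{\log n/k}+B\log n/k)$ from $\mathbb E\Xi$.

**(P5) Suprema of chaos** [KMR, Theorem 1.4 and (2.1)]. Let $\mathcal A=-\mathcal A$ be a set of matrices with Frobenius radius $d_F$ and operator radius $d_{\rm op}$. Let $\gamma=\int_0^{d_{\rm op}}\sqrt{\log N(u)}\,du$, where $N(u)$ is its operator-norm covering number. For a uniform sign vector $x$,

$$\mathbb P\Big\{\sup_{A\in\mathcal A}\big|\|Ax\|^2-\|A\|^2\big|>C\gamma(\gamma+d_F)+t\Big\}\le2\exp\Big(-c\min\Big\{\frac{t^2}{d_{\rm op}^2(\gamma+d_F)^2},\frac t{d_{\rm op}^2}\Big\}\Big).$$

## 4 New estimate I: the Gaussian part of a stable matrix

The Fourier characters $\chi_G=\prod_{(j,\nu)\in G}S_{j\nu}$ are indexed by the edge sets $G$ of the complete bipartite graph on rows and columns. Call $W(S)\in\mathbb R^{n\times m}$ a *core matrix* if the expansion of each entry $W_{i\mu}$ uses only graphs with at most $D=\epsilon^{-5}$ edges in which both $i$ and $\mu$ have degree at least two.

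**Theorem 4.1.** *Let $F:\mathbb R^{n\times m}\to\mathbb R^{n\times m}$ be $L$-Lipschitz, with $L=\epsilon^{-38}$, and commute with signed permutations of rows and of columns. Suppose that*

$$\|F(S)\|_{\mathbb E}\le C,\qquad \sum_b\mathbb E\|F(S)-F(S^{(b)})\|^2\le C\epsilon^{-2}n^2.\tag{3}$$

*Put $v=S_{11}F_{11}(S)$. There are a number $0\le\omega\le C$, a standard normal variable $Z$ coupled with $v$, and a matrix $W(S)$ such that:*

*(a) $\operatorname{Var}v-(\mathbb EvZ)^2\le\omega^2+C\epsilon$;*

*(b) $\|W\|_{\mathbb E}\le\omega$ and $\langle W,F\rangle_{\mathbb E}\ge\omega^2-C\epsilon$;*

*(c) $W$ is within $C\epsilon$ of a core matrix in $\|\cdot\|_{\mathbb E}$;*

*(d) $\mathbb E\|W\|_{(4)}^4\le C\epsilon^{-32}n^3$.*

### 4.1 Reduction to a kernel

Fix sets $I\ni1$ of rows and $T\ni1$ of columns, both of size $k=\lceil\epsilon^4n\rceil$. By (3), the total influence of $F_{11}$ is at most $C\epsilon^{-2}$. All rows other than the first carry equal shares of it, and so do all columns other than the first. Averaging over the rows in $I\setminus\{1\}$ and the columns in $T\setminus\{1\}$ therefore changes $F_{11}$ by at most $C\epsilon$ in $L^2$.

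Write $S=\operatorname{sign}\mathsf G$ with $\mathsf G$ standard Gaussian, and put $\zeta=\epsilon^{10}L^{-2}$. Let $\widetilde S$ equal $S$ on $I\times T$, and equal $\mathsf G/\zeta$ clipped to $[-1,1]$ elsewhere. The $k^2$ entries of $F(S)-F(\widetilde S)$ in $I\times T$ have the same law. Each therefore has second moment at most $L^2\zeta nm/k^2\le C\epsilon^2$.

Put $x=\mathsf G_{I^c,1}$, $y=\mathsf G_{1,T^c}$, $B=\mathsf G_{I^c,T^c}$ and $\sigma=S_{11}$. Define

$$f=\mathbb E[F_{11}(\widetilde S)\mid x,y,\sigma,B]=f_0(x,y;B)+\sigma f_1(x,y;B).$$

The two approximations give

$$\|F_{11}(S)-f\|_{L^2}\le C\epsilon.\tag{4}$$

Sign symmetry shows that $f_0$ is odd in $x$ and odd in $y$.

The matrix $F(\widetilde S)$ is $(L/\zeta)$-Lipschitz in $(x,y,B)$. When $(y,B)$ changes, the changes in the $k$ entries $(1,\mu)$, $\mu\in T$, have the same law. Jensen's inequality now shows, for $e=0,1$, that

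$$(y,B)\mapsto f_e(\cdot,y;B)\in L^2(x)\ \text{ is $\ell$-Lipschitz},\qquad \ell=\frac L{\zeta\sqrt k}\le\epsilon^{-C}n^{-1/2}.\tag{5}$$

The same holds with $x$ and $y$ exchanged. For fixed $B$, regard $f_e$ as a kernel with Hilbert–Schmidt norm $\|f_e\|_{\rm HS}$. Gaussian concentration gives

$$\mathbb E\|f_e(\cdot,y)\|_{L^2(x)}^4+\mathbb E\|f_e(x,\cdot)\|_{L^2(y)}^4+\mathbb E\|f_e\|_{\rm HS}^4\le C,\qquad \mathbb Ef_e^4\le\epsilon^{-C}.\tag{6}$$

### 4.2 Splitting the kernel

For fixed $B$, take a singular value decomposition $f_0=\sum_js_j\xi_j(y)\psi_j(x)$. Let $\mathbb E_x$ and $\mathbb E_y$ denote integration in $x$ and $y$. With $\tau=\epsilon/\sqrt n$, put

$$g=\sum_j(s_j-\tau)_+\xi_j(y)\psi_j(x),\qquad w_0=f_0-g,\qquad w_1=(1-\mathbb E_x)(1-\mathbb E_y)f_1.$$

Set $w=w_0+\sigma w_1$ and $\omega^2=\mathbb Ew^2\le C$. The kernel $w_0$ has singular values $\min(s_j,\tau)$, and $w_1$ is an orthogonal projection of $f_1$. Hence

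$$\mathbb E\,wf\ge\omega^2.\tag{7}$$

By (5) and the Poincaré inequality, each of $\mathbb E_xf_1$, $\mathbb E_yf_1$ and $\mathbb E_x\mathbb E_yf_1$ is within $\ell$ of $\mathbb Ef_1$ in $L^2$. Together with (4), this gives

$$\|v-\mathbb Ef_1-\sigma g\|_{L^2}\le\omega+C\epsilon.\tag{8}$$

### 4.3 The large singular values give a Gaussian

Condition on $B$. Write $g=\langle U(y),V(x)\rangle$, where

$$U_j=s_j\xi_j,\qquad V_j=(1-\tau/s_j)\psi_j,$$

and $j$ runs over the $d\le\|f_0\|_{\rm HS}^2/\tau^2$ indices with $s_j>\tau$. Both vectors are odd, hence centered, and $\mathbb EVV^\top\preceq\mathrm{Id}$. By (5) and Bessel's inequality, $U$ is $\ell$-Lipschitz and $V$ is $(\ell/\tau)$-Lipschitz. Note that $\ell/\tau\le\epsilon^{-C}$.

Let $y'$ be an independent copy of $y$. Using the Jacobian $\nabla U$, put

$$\Gamma(y)=\int_0^1\mathbb E_{y'}\big[\nabla U(y)\,\nabla U(ty+\sqrt{1-t^2}\,y')^\top\big]dt.$$

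Then $\|\Gamma\|_{\rm op}\le\ell^2$. For $\varphi$ with bounded first and second derivatives, the Gaussian covariance identity in $y$ gives

$$\mathbb E[g\varphi(g)]=\mathbb E[V^\top\Gamma V\,\varphi'(g)].$$

The Poincaré inequality in $x$ gives $\operatorname{Var}_x(V^\top\Gamma V)\le4(\ell/\tau)^2\ell^4d$. The mean $\gamma(y)=\mathbb E_xV^\top\Gamma V$ satisfies $|\gamma|\le\ell^2d$, and the choice $\varphi(t)=t$ shows that $\mathbb E\gamma=\|g\|_{\rm HS}^2$.

Since $\mathbb EVV^\top\preceq\mathrm{Id}$, the function $y\mapsto\mathbb E_x\varphi'(g)$ is $\ell\|\varphi''\|_\infty$-Lipschitz. Its variance is thus at most $\ell^2\|\varphi''\|_\infty^2$. Replace first $V^\top\Gamma V$ by $\gamma$, and then $\mathbb E_x\varphi'(g)$ by its mean. This yields

$$\big|\mathbb E[g\varphi(g)]-\|g\|_{\rm HS}^2\,\mathbb E\varphi'(g)\big|\le\eta\,(\|\varphi'\|_\infty+\|\varphi''\|_\infty),\qquad \eta=\frac{\epsilon^{-C}(1+\|f_0\|_{\rm HS}^2)}{\sqrt n}.$$

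Let $g'$ be an independent centered Gaussian with variance $\|g\|_{\rm HS}^2$. Differentiate $\mathbb E\chi(\sqrt t\,g+\sqrt{1-t}\,g')$ in $t$ and apply the last bound. For smooth $\chi$ we get

$$|\mathbb E\chi(g)-\mathbb E\chi(g')|\le\eta\,(\|\chi''\|_\infty+\|\chi'''\|_\infty).$$

Mollifying $1$-Lipschitz test functions at scale $n^{-1/6}$ bounds the Wasserstein-1 distance between $g$ and $g'$ by $Cn^{-1/6}+C\eta n^{1/3}$.

Now average over $B$. The quantity $\|g\|_{\rm HS}$ is the distance from $f_0$ to the operator-norm ball of radius $\tau$, so it is $\ell$-Lipschitz in $B$. Let $s$ be its mean. Since $\sigma g$ has the law of $g$, there is a coupling with a standard normal $Z$ such that $\mathbb E|\sigma g-sZ|\le\epsilon^{-C}n^{-1/6}$.

Gaussian concentration in $x$ and (6) give $\mathbb Eg^4\le C(\ell/\tau)^4\,\mathbb E\|U\|^4\le\epsilon^{-C}$. Interpolating between $L^1$ and $L^4$ gives $\|\sigma g-sZ\|_{L^2}\le\epsilon$. The left side of (a) equals $\min_{t,t'}\mathbb E(v-t-t'Z)^2$, so (a) follows from (8).

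### 4.4 Assembling the remainder

The same construction defines a variable $w_{i\mu}$ at every $(i,\mu)\in I\times T$. Let $w^{I,T}$ be this array, padded with zeros. Put

$$W^0=\frac{nm}{k^2}\operatorname*{average}_{|I|=|T|=k}\mathbb E[w^{I,T}\mid S].$$

Thus $W^0_{i\mu}$ is the average of $\mathbb E[w_{i\mu}\mid S]$ over the blocks containing $(i,\mu)$. Obtain $W$ from $W^0$ by applying the noise operator $\chi_G\mapsto(1-\epsilon^4)^{|G|}\chi_G$.

This operator is a self-adjoint Markov operator. By (3) it moves $F$ by at most $C\epsilon$ in $\|\cdot\|_{\mathbb E}$. Hence (b) follows from (4), (7) and Jensen's inequality.

For (c), consider the Fourier terms of $\mathbb E[w\mid S]$ in which column $1$ has degree at most one. Their squared mass is at most

$$\sum_{\chi\in\{1,S_{11},\dots,S_{n1}\}}\mathbb E\big(\mathbb E[w\chi\mid y,B]\big)^2.$$

The terms $\chi=1$ and $\chi=S_{j1}$ with $j\in I$ vanish, since $\mathbb E_xw_0=\mathbb E_xw_1=0$. Each other term is at most $\tau^2$, because $w_0$ has operator norm at most $\tau$. The sum is therefore at most $\epsilon^2$. The corresponding sum for row $1$ is at most $2\epsilon^2$. The noise operator multiplies terms with $|G|>D$ by at most $e^{-1/\epsilon}$. This proves (c).

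For (d), expand

$$\|w^{I,T}\|_{(4)}^4=\sum_{i,j\in I}\sum_{\mu,\nu\in T}w_{i\mu}w_{j\mu}w_{i\nu}w_{j\nu}.$$

Given $B$, the row variables, column variables and signs entering this array are independent. A term with $i\ne j$ and $\mu\ne\nu$ has expectation $\mathbb E\sum_l\min(s_l,\tau)^4\le C\tau^2$. A term with exactly one coincidence has expectation at most $C$. This follows from (6), since the $L^2$ norm of each section of $w_0$ is at most that of $f_0$. A term with both coincidences has expectation $\mathbb Ew^4\le\epsilon^{-C}$.

Thus $\mathbb E\|w^{I,T}\|_{(4)}^4\le Cn^3$. Convexity and $nm/k^2\le C\epsilon^{-8}$ give (d). □

## 5 New estimate II: projecting the remainder

On $\Omega$, let $P$ be the orthogonal projection of $\mathbb R^{n\times m}$ onto $\{JX:J=J^\top\}$. The normal equation is $J\Sigma+\Sigma J=\operatorname{Sym}(M)$, so

$$PM=\int_0^\infty e^{-t\Sigma}\operatorname{Sym}(M)\,e^{-t\Sigma}\,dt\;X.\tag{9}$$

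Off $\Omega$, set both $P$ and $\Sigma^{-1}$ equal to zero.

**Theorem 5.1.** *We have $n^{-1}\mathbb E\operatorname{tr}\Sigma^{-1}=(\alpha-1)^{-1}+O(\epsilon)$. If $W$ is a core matrix with $\|W\|_{\mathbb E}\le C$, then*

$$\|PW\|_{\mathbb E}^2=\delta\|W\|_{\mathbb E}^2+O(\epsilon),\qquad \langle W,\Sigma^{-1}S\rangle_{\mathbb E}=O(\epsilon),\qquad \langle W,S\rangle_{\mathbb E}=0.$$

*Proof.* The last identity is immediate from the definition. For the others, regard all matrices as blocks of square matrices indexed by the $n+m$ vertices, and put

$$\mathbb X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}.$$

Matrix-valued functions of $S$, with inner product $\mathbb E\langle\cdot,\cdot\rangle$, have the orthonormal basis $e_pe_q^\top\chi_G$. We call its elements *states* $(p,q,G)$. Left multiplication by $\mathbb X$ acts by

$$(p,q,G)\mapsto n^{-1/2}\sum_{p'}\big(p',q,G\triangle\{pp'\}\big),$$

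where $p'$ runs over the side opposite to $p$.

Call a move an *extension* if $p'\ne q$ and $p'$ meets no edge of $G$. Let $\mathsf c$ be the part of the operator formed by the extensions. Distinct states have disjoint sets of extensions, so $\|\mathsf c\|\le2$. The adjoint $\mathsf c^*$ removes the edge at $p$ when $p\ne q$ has degree one.

The remaining moves form a symmetric matrix with at most $2|G|+1$ nonzero entries in the row of $(p,q,G)$. On states with at most $2D$ edges, its norm is therefore at most $CD/\sqrt n$. Right multiplication has the same description at $q$. In a product of $O(\log(1/\epsilon))$ multiplications, started from states with at most $D$ edges, we may thus keep only extensions and their reversals. The operator-norm error is at most $\epsilon^{-C}n^{-1/2}$.

Start from a state in which both roots have degree at least two. The retained moves grow and shrink one pendant path at each root and leave the original graph intact. The resulting state can occur in $W$ only if both paths are empty, in which case it is the initial state. An odd number of moves at a root thus contributes nothing. An even number contributes a sum over Dyck paths, in which each extension has $m-O(D)$ choices from a row and $n-O(D)$ choices from a column.

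Let $\nu_\alpha$ be the Marchenko–Pastur limit law of $\Sigma$, with moments $M_j$. It is supported on $[(\sqrt\alpha-1)^2,(\sqrt\alpha+1)^2]$, and $\int t^{-1}d\nu_\alpha=(\alpha-1)^{-1}$. Apart from the $O(D)$ corrections, the weighted Dyck sum of length $2j$ is the standard formula for $M_j$ at a row. At a column it is $M_j/\alpha$ for $j\ge1$.

Starting instead from a state $(p,p,\varnothing)$ of the identity matrix, the retained moves produce only paths. These never occur in $W$, and the closed walks have the same Dyck weights.

Apply these observations to $W$, $W^\top$ and the identity. For $j,l\le C\log(1/\epsilon)$, and up to errors $\epsilon^{-C}n^{-1/2}$, we obtain

$$\begin{gathered}\langle W,\Sigma^jW(X^\top X)^{l+1}\rangle_{\mathbb E}\approx\alpha^{-1}M_jM_{l+1}\|W\|_{\mathbb E}^2,\qquad \langle W,\Sigma^jXW^\top\Sigma^lX\rangle_{\mathbb E}\approx0,\\ \langle W,\Sigma^jS\rangle_{\mathbb E}\approx0,\qquad n^{-1}\mathbb E\operatorname{tr}\Sigma^j\approx M_j.\end{gathered}\tag{10}$$

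These relations persist if the expectations are restricted to $\Omega$. Indeed, $W$ has degree at most $D$, so all integrands are bounded by $n^{O(D+\log n)}=e^{o(n)}$.

A truncated geometric series gives a polynomial $\pi$ with $|\pi(t)-1/t|\le\epsilon$ on any prescribed compact subinterval of $(0,\infty)$. Its degree is $O(\log(1/\epsilon))$ and its coefficients are at most $\epsilon^{-C}$. The two claims about $\Sigma^{-1}$ now follow from (10).

Finally, write $\pi(s+t)=\sum\pi_{jl}s^jt^l$. On $\Omega$, the matrix $PW$ is within $C\epsilon\|W\|$ of $\sum\pi_{jl}\Sigma^j\operatorname{Sym}(W)\Sigma^lX$. Hence

$$\langle W,PW\rangle_{\mathbb E}=\frac{\|W\|_{\mathbb E}^2}\alpha\iint\frac t{s+t}\,d\nu_\alpha(s)\,d\nu_\alpha(t)+O(\epsilon).$$

The integral equals $1/2$ by symmetry. □

## 6 New estimate III: excluding spread witnesses

Suppose that $\|X\|_{\rm op}\le\log n$ and that $F\in\mathbb R^{n\times m}$ satisfies

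$$S\circ F\ge0,\qquad \|F\|\le n,\qquad \|F\|_1\ge\kappa n^2.$$

Under these conditions, call $F$ a *primal witness* if $\operatorname{rank}(F-JX)\le n^{3/4}$ for some symmetric $J$ with $\operatorname{tr}J=0$ and $\|J\|\le n$. Call it a *dual witness* if $J:=\operatorname{Sym}(F)$ is diagonal.

**Theorem 6.1.** *If $\delta\le\delta_c-\kappa$, a primal witness exists with probability at most $\exp(-n^{3/2})$. If $\delta\ge\delta_c+\kappa$, the same bound holds for a dual witness.*

We treat both cases together and suppose that the relevant probability exceeds $\exp(-n^{3/2})$.

### 6.1 A stable substitute for the witness

Let $\mathcal N$ be the nuclear-norm ball of radius $n^{3/2}/K$, in either matrix format. Consider triples $u=(A,J,\Lambda)$ with $A,\Lambda\in\mathbb R^{n\times m}$, $J\in\mathbb R^{n\times n}$ and

$$\|A\|_{\rm op},\ \|J\|_{\rm op}\le K^2\sqrt n,\qquad \Lambda\in\mathcal N.$$

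In the primal case, require $J=J^\top$ and $|\operatorname{tr}J|\le n^{3/2}/K$, and put $\mathcal B_Xu=A-JX$. In the dual case, require $J$ to be diagonal, and put $\mathcal B_Xu=\operatorname{Sym}(A)-J$. The domain is convex and does not depend on $S$. With $F=A+\Lambda$, minimize the $1$-strongly convex function

$$\Psi_S(u)=\tfrac12\|u\|^2-\langle S,F\rangle+\epsilon^{-1}\big(\|F\|_1-\langle S,F\rangle\big)+\epsilon^{-1}\operatorname{dist}(\mathcal B_Xu,\mathcal N)^2.$$

Since $\Psi_S(0)=0$, the minimizer $u(S)$ satisfies

$$\|u\|\le Cn,\qquad \|F\|_1-\langle S,F\rangle+\operatorname{dist}(\mathcal B_Xu,\mathcal N)^2\le C\epsilon n^2,\qquad \langle S,F\rangle\ge-\min\Psi_S\ge0.\tag{11}$$

Suppose that $S$ has a witness $F_0$, with associated matrix $J_0$. Write $F_0=F'+F''$ and $J_0=J'+J''$, where the primed matrices are obtained by capping singular values at $K^2\sqrt n$. The remainders have nuclear norm at most $4n^{3/2}K^{-2}\log^2n$. In the primal case, also $\|F_0-J_0X\|_*\le2n^{11/8}\log n$.

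It follows that $u_0=(F',J',F'')$ is admissible, $\mathcal B_Xu_0\in\mathcal N$, and $\|u_0\|\le Cn\log n$. Both penalties vanish at $2\kappa^2u_0$, and evaluating there gives $\min\Psi_S\le-\kappa^3n^2$.

For any two sign matrices $S,S'$ and any admissible $u$, we have $\|(\mathcal B_X-\mathcal B_{X'})u\|\le2K^2\|S-S'\|$. Evaluating $\Psi_{S'}$ at $u(S)$ gives

$$\min\Psi_{S'}\le\min\Psi_S+\epsilon^{-C}n\|S-S'\|.$$

By (P2), at least half of all sign matrices are within Frobenius distance $Cn^{7/8}$ of one that has a witness. Thus the minimizer satisfies

$$\mathbb P\{\langle S,F\rangle\ge\kappa^3n^2/2\}\ge1/2.\tag{12}$$

### 6.2 Stability

Let $S,S'\in\Omega$, $\Delta=X'-X$ and $u=u(S)$. Let $M$ be the nearest point of $\mathcal N$ to $\mathcal B_Xu$, and put $R=\mathcal B_Xu-M$. Optimality of $M$ gives

$$\|R\|_{\rm op}\,n^{3/2}/K=\langle R,M\rangle\le Cn^2.$$

Hence $\|R\|_{\rm op}\le CK\sqrt n$. Also $\|R\|\le Cn$.

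The difference $\Psi_{S'}-\Psi_S$ is continuously differentiable. By strong convexity, $\|u(S')-u(S)\|$ is at most the norm of its gradient at $u$. Since $R$ is a $1$-Lipschitz function of $\mathcal B_Xu$, in the primal case we obtain

$$\|u(S')-u(S)\|\le C\epsilon^{-1}\big(\|S-S'\|+\|J\Delta\|+\|R\Delta^\top\|\big).$$

In the dual case $R$ is symmetric, and the last two terms become $\|A\Delta^\top\|+\|R\Delta\|$. In both cases $u$ is Lipschitz on $\Omega$ with constant $C\epsilon^{-1}K^2\le\epsilon^{-38}=L$.

For a single flip, each of these matrix products has norm $2/\sqrt n$ times that of one row or column of $A$, $J$ or $R$. Summing over flips and using the Frobenius bounds gives

$$\sum_{b:\,S^{(b)}\in\Omega}\|u(S)-u(S^{(b)})\|^2\le C\epsilon^{-2}n^2.$$

By uniqueness, $u$ commutes with signed permutations, which act on $J$ by conjugation. Extend $u|_\Omega$ to $\mathbb R^{n\times m}$ by Kirszbraun's theorem, keeping $J$ in its linear space, and average the extension over signed permutations. From now on $u$ denotes this extension. It is polynomially bounded on the cube, so $\Omega^c$ contributes exponentially little to every moment used below.

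Theorem 4.1 therefore applies to $F=A+\Lambda$. Take $v,\omega,Z,W$ from that theorem. By (11) and (12),

$$\bar v:=\mathbb Ev\ge c\kappa^3,\qquad \mathbb Ev_-\le C\epsilon,\qquad \mathbb Ev^2\le C.\tag{13}$$

### 6.3 Bounding the remainder

Call a random matrix *negligible* if it equals $R_1+R_2$, where $\|R_1\|_{\mathbb E}\le C\sqrt\epsilon$ and, surely, $\|R_2\|\le Cn$ and $\|R_2\|_*\le Cn^{3/2}/K$. By (9), $P$ preserves this class.

A negligible matrix has $\langle\cdot,\cdot\rangle_{\mathbb E}$-product $O(\sqrt\epsilon)$ with any matrix of operator norm $O(\sqrt n)$. It also has product $O(\sqrt\epsilon)$ with $W$. This follows from Theorem 4.1(d), Hölder's inequality and

$$\|R_2\|_{(4/3)}\le\|R_2\|_*^{1/2}\|R_2\|^{1/2}\le C\epsilon^9n^{5/4}.$$

Put $E_1=(\alpha-1)\Sigma^{-1}S$ and $E_0=S-E_1$. On $\Omega$, both are fixed by $P$ and have operator norm $O(\sqrt n)$. In this subsection, $\approx$ denotes equality up to $O(\sqrt\epsilon)$. Since $\langle\Sigma^{-1}S,S\rangle=n^2$ on $\Omega$, Theorems 5.1 and 4.1(c) give

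$$\|E_0\|_{\mathbb E}^2\approx2\delta,\qquad \|E_1\|_{\mathbb E}^2\approx1-2\delta,\qquad \langle E_0,E_1\rangle_{\mathbb E}\approx0,\qquad \langle W,E_e\rangle_{\mathbb E}\approx0.$$

*Primal case.* By (11), $F-JX$ is negligible, and hence so is $(1-P)F$. On $\Omega$ we have $\langle JX,E_1\rangle=(\alpha-1)\sqrt n\operatorname{tr}J$, so $\langle F,E_1\rangle_{\mathbb E}\approx0$. Set

$$(Q,E,\theta,\rho)=(P,\ E_0,\ \delta,\ 2\delta).$$

*Dual case.* By (11), $\operatorname{Sym}(F)-J$ is negligible. Smooth all entries of $S$ as in Section 4.1. This changes $J$ by at most $L\sqrt\zeta$ in $\|\cdot\|_{\mathbb E}$. After smoothing, its $n$ diagonal entries have a common mean $t=O(\sqrt n)$ and variance at most $L^2/\zeta^2$. Thus $J-t\,\mathrm{Id}$ is negligible. By (9), $PF-\beta E_1$ is negligible for a deterministic $\beta=O(1)$. Consequently $\langle F,E_0\rangle_{\mathbb E}\approx0$ and $\beta(1-2\delta)\approx\bar v$. Set

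$$(Q,E,\theta,\rho)=(1-P,\ E_1,\ 1-\delta,\ 1-2\delta).$$

In both cases $\langle F,E\rangle_{\mathbb E}\approx\bar v$. Put $\widehat F=F-(\bar v/\rho)E$. Then $(1-Q)\widehat F$ is negligible and $\|\widehat F\|_{\mathbb E}^2\approx\mathbb Ev^2-\bar v^2/\rho$. Theorems 4.1 and 5.1 give $\|QW\|_{\mathbb E}^2\le\theta\omega^2+C\epsilon$, and

$$\omega^2\le\langle QW,\widehat F\rangle_{\mathbb E}+C\sqrt\epsilon\le\sqrt\theta\,\omega\,\|\widehat F\|_{\mathbb E}+C\sqrt\epsilon.$$

Hence $\omega^2\le\theta(\mathbb Ev^2-\bar v^2/\rho)+C\sqrt\epsilon$. Combining this with Theorem 4.1(a) gives

$$(1-\theta)\,\mathbb Ev^2\le(\mathbb EvZ)^2+(1-\theta/\rho)(\mathbb Ev)^2+C\sqrt\epsilon.\tag{14}$$

### 6.4 Two scalar inequalities

**Lemma 6.2.** *If $v\ge0$ is square integrable and $Z$ is standard normal, with any joint law, then*

$$(\mathbb EvZ)^2+\tfrac12(\mathbb Ev)^2\le(1-\delta_c)\,\mathbb Ev^2,\qquad (\mathbb EvZ)^2\le\delta_c\Big(\mathbb Ev^2+\frac{(\mathbb Ev)^2}{1-2\delta_c}\Big).$$

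*Proof.* Replacing $Z$ by $-Z$ if needed, assume that $\mathbb EvZ\ge0$. Recall that $\mathbb E(Z+t)_+^2=(1+t^2)\Phi(t)+t\phi(t)$. The function

$$\Phi(a)(1+2t^2)-\mathbb E(Z+t)_+^2$$

has second derivative $4\Phi(a)-2\Phi(t)>0$. Both it and its first derivative vanish at $t=a$, because $a\Phi(a)=\phi(a)$. It is therefore nonnegative. By Cauchy–Schwarz, for $t\ge0$,

$$(\mathbb EvZ+t\,\mathbb Ev)^2\le\Phi(a)(1+2t^2)\,\mathbb Ev^2.$$

Optimizing over $t$ gives the first inequality.

The equation for $a$ also gives $\mathbb E(Z-a)_+^2+a^2(1-2\delta_c)=\delta_c$. The second inequality follows by applying Cauchy–Schwarz in $\mathbb R^2$ to

$$\mathbb EvZ\le\|v\|_{L^2}\|(Z-a)_+\|_{L^2}+a\,\mathbb Ev.\qquad\square$$

By (13), $\mathbb E|v_-Z|\le C\|v_-\|_{L^{4/3}}\le C\sqrt\epsilon$. Thus (14) also holds with $v_+$ in place of $v$. Its coefficient $1-\theta/\rho$ is $1/2$ in the primal case and $-\delta/(1-2\delta)$ in the dual case. Apply the corresponding inequality of Lemma 6.2, noting that $\delta/(1-2\delta)$ increases with $\delta$. In both cases,

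$$|\delta-\delta_c|\,\mathbb Ev_+^2\le C\sqrt\epsilon.$$

By (13), the left side is at least $c\kappa^7=c\epsilon^{7/15}$. This contradiction proves Theorem 6.1. □

## 7 New estimate IV: dual certificates are spread

**Theorem 7.1.** *With probability at least $1-e^{-cn}$, every $Y$ satisfying (2) has $\|Y\|_1\ge n\|Y\|/\log^4n$.*

Put $s=\lfloor n/\log n\rfloor$ and $b=\log^{-3}n$. Call a set of rows or columns *small* if it has at most $2s$ elements. There are $e^{o(n)}$ small sets. The unit vectors with small support have nets of size $e^{o(n)}$ at any fixed resolution.

### 7.1 Four likely events

There is a constant $c_1>0$ such that, for each fixed $\beta>0$, the following hold together with $\Omega$, except with probability $e^{-c(\beta)n}$.

**(D1)** *If $I$ is small, $i\in I$ and $\lambda\ge0$, then $\|X_{I^c,\cdot}(S_i\circ\lambda)\|\ge c_1\|\lambda\|$.*

The matrix $M=S_{I^c,\cdot}\operatorname{diag}(S_i)$ is a uniform sign matrix. The nonnegative unit vectors have Gaussian width at most $\sqrt{m/2}\le\sqrt{7n/8}$. Let $\psi(M)$ be the minimum of $(n+\|M\lambda\|^2)^{1/2}$ over these vectors. By (P3), $\mathbb E\psi\ge(1+c)\sqrt n$.

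With $\lambda$ a minimizer, flipping entry $(j,\mu)$ raises $\psi$ by at most $2(|(M\lambda)_j|\lambda_\mu+\lambda_\mu^2)/\psi$. The squares of these bounds sum to at most $8$. Now apply (P2) and take a union bound over $I$ and $i$.

**(D2)** *If $z$ is a unit vector with small support and $z_\mu=0$, then $\|(S^\mu\circ Xz)_-\|^2\ge c_1$.*

For fixed $z$, the coordinates of $S^\mu\circ Xz$ are independent and symmetric. By the Paley–Zygmund inequality, each is below $-1/(2\sqrt n)$ with probability at least $c$. Chernoff's bound and a net prove the claim on $\Omega$.

**(D3)** *For small $I$ and $T$, $\|X_{I,T}\|_{\rm op}\le\beta$ and $\|X_{\cdot,T}^\top X_{\cdot,T}-\mathrm{Id}\|_{\rm op}\le\beta$.*

This follows from the same nets and the Hoeffding and Bernstein inequalities.

**(D4)** *Let $\mathcal Y$ be the set of $n\times m$ matrices with $\|Y\|\le1$ whose rows and columns all have $\ell^1$ norm at most $b$. Then $\|\operatorname{Sym}(Y)\|^2\ge\|Y\|^2-1/2$ for every $Y\in\mathcal Y$.*

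Schur's test gives $\|Y\|_{\rm op}\le b$ on $\mathcal Y$. We bound covering numbers by Maurey's sampling method. Given $Y\in\mathcal Y$, let $\Xi$ equal $bn\operatorname{sign}(Y_{i\mu})e_ie_\mu^\top$ with probability $|Y_{i\mu}|/(bn)$, and zero with the remaining probability. Then $\mathbb E\Xi=Y$, and (P4) applies with $B=bn$ and $\sigma^2=b^2n$.

For $u\le b$, some average of $\lceil Cb^2n\log n/u^2\rceil$ samples is therefore within $u$ of $Y$ in operator norm. Each sample has $2nm+1$ possible values, so

$$\log N(\mathcal Y,\|\cdot\|_{\rm op},u)\le Cb^2n\log^2n/u^2.$$

For $u<n^{-2}$, use the volume bound $nm\log(3/u)$ instead. The entropy integral of $\mathcal Y$ is then at most $Cb\sqrt n\log^2n$.

Let $A_Y$ be the linear map taking $S$ to the off-diagonal part of $\operatorname{Sym}(Y)$. It depends linearly on $Y$, with

$$\|A_Y\|_{\rm op}\le2\|Y\|_{\rm op}/\sqrt n,\qquad \|A_Y\|^2=2(1-1/n)\|Y\|^2.$$

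In (P5) we have $\gamma=o(1)$, $d_F\le2$ and $d_{\rm op}\le2b/\sqrt n$. Taking $t=1/4$ proves (D4).

### 7.2 Removing heavy rows and columns

Suppose that $Y$ satisfies (2), with $\|Y\|=1$ and $\|Y\|_1<n/\log^4n$. Let $I$ and $T$ consist of the rows and columns with $\ell^1$ norm above $b$. Each has at most $s$ elements. Split

$$Y=Y^0+R+Y',$$

where the three parts are supported on $I\times[m]$, $I^c\times T$ and $I^c\times T^c$.

Any vector $z$ can be sorted by magnitude and cut into blocks of size $s$ whose Euclidean norms sum to at most $\|z\|+\|z\|_1/\sqrt s$. Apply this to each row or column of $\ell^1$ norm at most $b$, and use (D3) on the blocks. Since $mb^2/s=o(1)$, we get

$$\|(R+Y')X_{I,\cdot}^\top\|\le2\beta,\qquad \|X_{\cdot,T}^\top Y'\|\le2\beta,\qquad |\langle RX^\top,Y'X^\top\rangle|\le2\beta.\tag{15}$$

The matrix $YX^\top$ is skew-symmetric off the diagonal. Hence (D1) and the first bound in (15) give

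$$c_1\|Y^0\|\le\|(YX^\top)_{I,I^c}\|=\|(YX^\top)_{I^c,I}\|\le2\beta.$$

Off the diagonal, $\operatorname{Sym}(R+Y')=-\operatorname{Sym}(Y^0)$. The diagonal entries of $\operatorname{Sym}(R+Y')$ lie in $[0,2b/\sqrt n]$. Thus

$$\|\operatorname{Sym}(R+Y')\|\le C\beta.\tag{16}$$

For any $n\times m$ matrix $M$,

$$\tfrac12\langle\operatorname{Sym}(R),\operatorname{Sym}(M)\rangle=\langle RX^\top,MX^\top\rangle+\sum_{\mu\in T}\sum_\nu\langle R^\mu,X^\nu\rangle\langle M^\nu,X^\mu\rangle.$$

For $M=Y'$, this is $O(\beta)$ by (15). For $M=R$, (D3) shows that it is at least

$$(1-\beta)\|R\|^2-\sum_{\mu\in T}\ \sum_{\nu\in T\setminus\{\mu\}}\langle R^\mu,X^\nu\rangle^2.$$

Here we use the sign condition $S^\mu\circ R^\mu\ge0$. For a unit vector $z$ supported on $T\setminus\{\mu\}$, (D2) and (D3) give

$$\langle R^\mu,Xz\rangle\le\|R^\mu\|\,\|(S^\mu\circ Xz)_+\|\le\|R^\mu\|\sqrt{1+\beta-c_1}.$$

The double sum is therefore at most $(1+\beta-c_1)\|R\|^2$. With (16), we conclude that $(c_1-2\beta)\|R\|^2\le C\beta$.

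For $\beta\le c_1/4$, it follows that $\|Y'\|^2\ge1-C\beta$ and $\|\operatorname{Sym}(Y')\|^2\le C\beta$. But $Y'\in\mathcal Y$. A sufficiently small constant $\beta$ contradicts (D4), which proves Theorem 7.1. □

## 8 New estimate V: storage produces a spread witness

**Theorem 8.1.** *Except with probability $n^{-cn}$, storage implies that a primal witness exists.*

At this probability scale we cannot assume $\Omega$; for example, two rows may coincide. We will discard a few neurons and patterns instead. By (P1), we may assume $\|X\|_{\rm op}\le\log n$. Put

$$\vartheta=\kappa^{1/9},\qquad \varrho=\vartheta^{1/10},\qquad k=\lceil\vartheta^{-2}\rceil,\qquad q=\lceil\log^2n\rceil,\qquad r=kq,\qquad d=\lfloor n/\log^2n\rfloor.$$

Note that $r\le n^{1/100}$. For $I\subset[n]$, let $\mathcal U_I\subset\mathbb R^m$ be the span of $\mathbf 1$ and the rows $S_j$ with $j\notin I$.

### 8.1 Removing sparse linear relations

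We claim that there is an absolute $\xi>0$ with the following property. Except with probability $n^{-cn}$, some $I$ with $|I^c|\le r$ satisfies

$$\#\{\mu:|(S^\top w+z)_\mu|>\vartheta\|w\|\}\ge\xi m\qquad\text{for all }0\ne w\in\mathbb R^I,\ z\in\mathcal U_I.\tag{17}$$

Call $T\subset[m]$ *large* if $|T|\ge(1-\xi)m$. Start with $I=[n]$. Whenever a $k$-sparse unit vector $w\in\mathbb R^I$, some $z\in\mathcal U_I$ and a large $T$ satisfy $\|(S^\top w+z)_T\|\le\xi\sqrt m$, remove the support of $w$ from $I$.

Fix a possible sequence of supports, and condition on the rows removed before a given step. For fixed $w$ and $z$, the coordinates of $S^\top w+z$ are independent. By symmetry and Paley–Zygmund, each has modulus at least $1/2$ with probability at least $c$. For small $\xi$, the event $\|(S^\top w+z)_T\|\le2\xi\sqrt m$ thus has probability at most $e^{-c'm}$, with $c'$ independent of $\xi$.

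Choose $\xi\le1/15$ so that there are at most $e^{c'm/2}$ large sets. Only vectors with $\|z_T\|\le n^2$ matter, and an $n^{-2}$-net of the pairs $(w,z_T)$ has size $e^{O(r\log n)}$. The given step is therefore possible with conditional probability at most $e^{-c'm/3}$. There are $e^{O(r\log n)}$ sequences of $q$ supports. So the procedure stops before step $q$, except with probability $e^{-cn\log^2n}$.

Suppose that (17) fails for the final $I$ and a unit vector $w$. Then $\|(S^\top w+z)_T\|\le\vartheta\sqrt m$ for some large $T$. If $w$ were within $\varrho$ of a $k$-sparse vector, the procedure would not have stopped. Hence the part of $w$ outside its $k$ largest coordinates has norm at least $\varrho$, and its entries have modulus at most $\vartheta$.

Fix $I$ and $T$, and condition on the rows outside $I$. For fixed $z$ and a fixed $w$ of this kind, the Berry–Esseen theorem gives

$$\mathbb P\{|(S^\top w+z)_\mu|\le t\}\le C(t+\vartheta)/\varrho.$$

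Hence $\mathbb E\exp(-(S^\top w+z)_\mu^2/\vartheta^2)\le C\varrho^9$. Since $|T|\ge1.4n$, Markov's inequality gives

$$\mathbb P\{\|(S^\top w+z)_T\|\le3\vartheta\sqrt m\}\le C^n\varrho^{12.6n}.$$

Take a $(\vartheta/\log n)$-net within this set of vectors $w$, and a $\vartheta\sqrt m$-net of the vectors $z_T$ with norm at most $2\sqrt n\log n$. Including the choices of $I$ and $T$, there are $\varrho^{-10n}n^{o(n)}$ cases. The union bound is at most $\varrho^n=n^{-cn}$. This proves the claim, and we fix such an $I$.

### 8.2 Few rows can be fitted

Say that row $i$ *fits* $f\in\mathbb R^m$ *at size* $l$ if some level set $\{\mu:|f_\mu|>t\}$, $t\ge0$, has at least $l$ elements and $S_{i\mu}f_\mu>0$ on more than two thirds of it.

A subspace of dimension $j$ produces at most $(Cm)^{j+1}$ signed level sets. This is a bound on the number of faces of the arrangement $\{f_\mu=\pm t\}$ in dimension $j+1$. By Hoeffding's inequality, an independent row fits some vector of the subspace at size $l$ with probability at most $(Cm)^{j+1}e^{-l/18}$. We obtain two statements, both valid except with probability $e^{-cn\log^2n}$.

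**(F1)** *Fewer than $n^{2/3}$ rows in $I$ fit a vector of $\mathcal U_I$ at size $\sqrt n$.*

For fixed $I$, condition on the rows outside it. Each row in $I$ then fits with probability at most $e^{-\sqrt n/20}$, independently of the others. A union bound over $I$ and the set of fitting rows gives $4^n\exp(-n^{7/6}/20)$.

**(F2)** *There is no set $B$ of $q$ rows each of which fits, at size $\xi m/2$, a linear combination of $\mathbf 1$ and at most $2d$ rows outside $B$.*

For fixed $B$, condition on the rows outside it. There are $e^{O(d\log n)}=e^{o(n)}$ signed level sets in all. The probability in question is therefore at most $n^qe^{-cnq}$.

### 8.3 The row scales are spread

Let $(J,h)$ satisfy (1), and put $H=JS+h\mathbf 1^\top$. For $i\in I$, write

$$H_i=S^\top w_i+z_i,\qquad w_i=J_{i,I},\qquad t_i=\|w_i\|,\qquad z_i\in\mathcal U_I.$$

Call $i$ *compressible* if the part of $w_i$ outside its $d$ largest coordinates has norm at most $\vartheta^2t_i$. This includes the case $t_i=0$.

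We show that fewer than $n^{2/3}$ rows are compressible. Otherwise choose a uniformly random set $B$ of $q$ compressible rows. Since $J_{ii}=0$,

$$\mathbb E_B\sum_{i\in B,\ t_i>0}\|J_{i,B}\|^2/t_i^2\le Cq^2n^{-2/3}\le\vartheta^4.$$

Fix a set $B$ for which the sum is at most $\vartheta^4$. For $i\in B$, keep those of the $d$ largest coordinates of $w_i$ that lie outside $B$. Call the result $w_i'$, and put $f_i=S^\top w_i'+z_i$. Then

$$\|H_i-f_i\|\le2\vartheta^2t_i\sqrt n\log n.$$

So $H_i$ and $f_i$ differ by more than $\vartheta t_i/2$ at only $o(m)$ coordinates. By (17), the level set $\{|f_i|>\vartheta t_i/2\}$ has at least $\xi m-o(m)$ elements, and all but $o(m)$ of them have the sign of $S_i$. If $t_i=0$, the same conclusion follows from strictness in (1). This contradicts (F2).

Let $I_*$ be obtained from $I$ by removing the compressible rows and the fitting rows in (F1). Then $|I_*^c|\le3n^{2/3}$. Rescale $(J,h)$ so that $\sum_{i\in I_*}t_i^2=n^2$.

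Let $I_1$ consist of the $\lfloor d/2\rfloor$ rows of $I_*$ with the largest $t_i$, and put $I_2=I_*\setminus I_1$. Since $|I\setminus I_2|\le d$, incompressibility and the symmetry of $J$ give

$$\vartheta^4\sum_{i\in I_1}t_i^2\le\|J_{I_1,I_2}\|^2\le\sum_{j\in I_2}t_j^2.$$

The last sum is therefore at least $\vartheta^4n^2/2$, while $t_j\le2\sqrt n\log n$ on $I_2$. Hence

$$\sum_{i\in I_*}t_i\ge\vartheta^5n^{3/2}.\tag{18}$$

### 8.4 Controlling the fields from discarded rows

Write $z_1^*\ge z_2^*\ge\cdots$ for the ordered moduli of the entries of a vector $z$, and put $l=\lceil\sqrt n\rceil$. Fix $i\in I_*$, and abbreviate $z=z_i$ and $g=S^\top w_i$.

Row $i$ does not fit $z$ at size $\sqrt n$. So on any level set of $z$ with at least $l$ elements, at least a third of the signs disagree with $S_i$. At those coordinates, storage forces $|g_\mu|>|z_\mu|$. Thus $z_j^*\le g_{\lceil j/3\rceil}^*$ for $j\ge l$, which gives

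$$l(z_l^*)^2+\sum_{j>l}(z_j^*)^2\le3\|g\|^2.\tag{19}$$

It remains to control the $l$ largest entries, using one set of patterns for all rows. Regard the $m$ coordinates as linear functionals on $\mathcal U_I$. Choose among them a basis of their span with maximal absolute determinant, and remove it. Do this $l$ times, and let $T$ be the set of coordinates that remain. Then $|T^c|\le(r+1)l$.

By Cramer's rule, each functional in $T$ has coefficients in $[-1,1]$ in each of the $l$ disjoint bases. Hence $\|z_T\|_\infty\le(r+1)z_l^*$ for every $z\in\mathcal U_I$. Together with (19), this gives

$$\|(H_i)_T\|\le Cr\,t_i\sqrt n\log n\qquad(i\in I_*).$$

Let $F$ equal $H/\sqrt n$ on $I_*\times T$ and zero elsewhere. Let $J'$ equal $J$ on $I_*\times I_*$ and zero elsewhere. Then $S\circ F\ge0$, and $J'$ is symmetric with zero trace and $\|J'\|\le n$. Also

$$\operatorname{rank}(F-J'X)\le|I_*^c|+1+|T^c|\le n^{3/4},\qquad \|F\|\le Crn\log n.$$

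By (17) and (18), $\|F\|_1\ge c\vartheta^6n^2$. Divide $F$ and $J'$ by $Cr\log n$. The $\ell^1$ norm of $F$ remains at least $c\vartheta^8n^2/\log^3n\ge\kappa n^2$, so we have a primal witness. This proves Theorem 8.1. □

## 9 Closing the argument

Choose $0<c_2<c_0/15$ and put

$$m_-=\lfloor\alpha_cn-n^{1-c_2}\rfloor,\qquad m_+=\lceil\alpha_cn+n^{1-c_2}\rceil.$$

For large $n$, both loads lie in $[3/2,7/4]$. We have $\delta\ge\delta_c+\kappa$ at $m_-$, and $\delta\le\delta_c-\kappa$ at $m_+$.

### 9.1 Below the window

If storage fails at $m_-$, choose $Y$ in (2) with $\|Y\|=1$. On $\Omega$ and the event of Theorem 7.1, $nY$ is a dual witness. Theorem 6.1 therefore gives $1-p_n(m_-)\le e^{-cn}$. Removing memories preserves storage, so the bound holds for every $m\le m_-$.

For the lower bound, suppose that the first two memories differ exactly in their first coordinate. This has probability $2^{-n}$. Neuron $1$ then receives the same field from both memories and must produce opposite signs, so storage fails.

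### 9.2 Above the window

Theorems 8.1 and 6.1 give $p_n(m_+)\le n^{-cn}$. For $m\ge m_+$, split the memories into independent groups of size $m_+$. Each complete group must be storable, so

$$p_n(m)\le p_n(m_+)^{\lfloor m/m_+\rfloor}\le n^{-c'm}.$$

For the lower bound, let $e\in\{0,1\}$ have the parity of $n$. Suppose that the coordinates of every memory sum to $e$. Then $J=\mathrm{Id}-\mathbf 1\mathbf 1^\top$ and $h=e\mathbf 1$ satisfy $JS+h\mathbf 1^\top=S$, so (1) holds. For large $n$, this event has probability

$$\Big(2^{-n}\binom n{\lfloor n/2\rfloor}\Big)^m\ge(2n)^{-m/2}.$$

Taking $c$ to be the smallest of $c_2$ and the constants above proves Theorem 1.1. □

## 10 Scope and limits

The theorem concerns iid unbiased binary memories and the fixed-point condition (1). It says nothing about basins of attraction.

The window exponent produced by the proof is very small, and we do not claim that it gives the true width. The orders $n$ and $m\log n$ of the two tails are sharp, but their leading constants are not identified.

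The required size of $n$ is not quantified. The finite certificates in [S] show storage near load $1.60$ and nonstorage near load $1.70$ for sample instances with $n=256$. They are consistent with the theorem and play no part in its proof.
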